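\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\FCCov}{\operatorname{FCCov}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\mV}{\mathcal{V}}

\title{\bf A Carleman Condition for Fr\'echet Cumulative Covariance: The Exact
Entropy Threshold for Detecting Dependence with Random Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet cumulative covariance (FCCov) measures the dependence of a real
variable on a random object through the indicators of metric balls.
\citet{yuan} base a method of nonlinear sufficient dimension reduction on it, and
state that it characterizes conditional mean independence on every separable
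metric space. An example of Davies shows that separability is too weak. We find
the condition on the size of the space that should replace it. Among spaces whose
covering numbers at scale $2^{-k}$ are at most $a_1\cdots a_k$, with $a_k$
nondecreasing, the characterization always holds if and only if
$\sum_k1/a_k=\infty$. The same criterion decides whether balls determine
probability measures. Sufficiency follows from a new density theorem under a
Carleman-type condition on small ball probabilities. Necessity follows from a
new compact space with half the metric entropy of Davies' construction. We also
ask when one random center can replace the average over all centers. In Hilbert
space it can below the entropy $2\log_2(1/r)\log\log(1/r)$, and the constant $2$
is sharp. In particular, two mutually singular laws on a Hilbert space can agree
on every ball centered in the support of one of them.
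\end{abstract}

\section{Introduction}

Nonlinear sufficient dimension reduction (SDR) looks for a few functions of a
predictor $X$ that carry all its information about a response $Y$ \citep{lee}.
One way to find them is to maximize a measure of dependence between $f(X)$ and
$Y$. Such a method can only recover the dependence that its measure can see.

For a response $V$ in a metric space, \citet{yuan} extended the cumulative
covariance of \citet{zhou} to the Fr\'echet cumulative covariance
$\FCCov(U\mid V)$, and used it as the loss of a neural network, FCCov-Net. Their
Theorem 3.2 asserts that
\begin{equation}\label{char}
 \FCCov(U\mid V)=0\quad\Longleftrightarrow\quad E(U\mid V)=E(U)\ \text{ a.s.}
\end{equation}
whenever the space is separable. This hypothesis is attractive because it
limits only the size of the space and asks nothing of its geometry. However,
\eqref{char} implies that probability measures are determined by their values on
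balls, and \citet{davies} constructed a compact space on which they are not. The
$\pi$--$\lambda$ argument outlined by \citet{yuan} needs an identity for
intersections of balls, which does not follow from the identity for single balls.

The known positive results use additional structure. Balls determine measures on
spaces with a uniformly distributed measure \citep{christensen} and on separable
Banach spaces, when all centers are available \citep{pt}. Classical covering
theorems apply to directionally limited metrics and to measures with bounded
doubling ratios \citep{federer}. Results of this kind underlie ball divergence
\citep{pan} and metric distribution functions \citep{wang}, while \citet{dubey}
use strong negative type \citep{lyons}. Recently, \citet{vda,vdb} studied the
property through the linear span of ball indicators and through a shattering
condition that is necessary for its failure. To our knowledge, it has remained
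unknown how small a space must be for \eqref{char} to hold whatever its geometry.

We answer this question in terms of metric entropy, the usual measure of size
for random objects. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{char} on any separable metric space, provided that
$\sum_kP\{d(V,z)\le2^{-k}\}^{1/k}$ diverges for almost every $z$. The doubling
ratios may tend to infinity. Under the same condition, almost every center $z$
with $E(U\mid V=z)\ne E(U)$ detects the dependence by itself.
\item We construct matching counterexamples. This gives a necessary and
sufficient condition on covering numbers, of the same form as the
Denjoy--Carleman criterion for quasi-analyticity.
\item In Hilbert space \eqref{char} always holds, but it may rest on an
arbitrarily small fraction of the centers. We find the entropy at which this
becomes possible, with its sharp constant.
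\end{itemize}

Section \ref{sec:pre} fixes notation. Section \ref{sec:carleman} gives the
sufficient condition, and Section \ref{sec:threshold} shows that it cannot be
improved. Section \ref{sec:hilbert} treats Hilbert spaces, and Section
\ref{sec:end} concludes. All proofs are in the supplementary material below.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Throughout, $(\mV,d)$ is a separable metric space and $B(z,r)$ is a closed ball.
The covering number $N(r)$ is the least number of sets of diameter at most $r$
that cover $\mV$. The \emph{entropy index} of $\mV$ is
\[
 \eta(\mV)=\liminf_{r\to0}\frac{\log N(r)}{\log_2(1/r)\,\log\log(1/r)}.
\]
The random object $V\in\mV$ has law $P_V$, and $\bar V,\tilde V$ are independent
copies of it. The real variable $U$ has finite variance. For a signed measure
$\nu$, we write $|\nu|$ for its variation and $\|\nu\|=|\nu|(\mV)$. We use
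Carleman's inequality \citep[Theorem 334]{hlp}: for positive $\beta_k$,
\begin{equation}\label{carl}
 \sum_{k\ge1}(\beta_1\cdots\beta_k)^{1/k}\le e\sum_{k\ge1}\beta_k .
\end{equation}

\subsection{FCCov and Blind Centers}
The definition of \citet{yuan} can be written as an average over centers:
\[
 \FCCov(U\mid V)=E\,C(\tilde V),\qquad
 C(z)=E\big[\cov^2\{U,\,I[d(V,z)<d(\bar V,z)]\mid\bar V\}\big].
\]
We call $z$ \emph{blind} if $C(z)=0$. Thus FCCov vanishes exactly when
$P_V$-almost every center is blind.

\begin{lemma}\label{lem:blind}
A center $z$ is blind if and only if $\cov\{U,I[V\in B(z,r)]\}=0$ for all
$r\ge0$.
\end{lemma}

Geometry enters our results only through the following number.

\begin{definition}
A ratio $\rho>1$ is admissible for $\mV$ if there is $A<\infty$ such that, for
every $r>0$, no ball of radius $r$ contains more than $A$ points at mutual
distances greater than $\rho r$.
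\end{definition}

By the triangle inequality, $\rho=2$ is admissible for every metric space, with
$A=1$.

\section{A Carleman Condition for FCCov}\label{sec:carleman}

The Lebesgue differentiation theorem fails in general metric spaces. To prove
\eqref{char}, it is enough that a function lie between the lower and upper limits
of its averages. Our first theorem gives this conclusion.

\begin{theorem}\label{thm:density}
Let $\rho$ be admissible and $g\in L_1(P_V)$. For $P_V$-almost every $z$ that
satisfies
\begin{equation}\label{cond}
 \sum_{k\ge1}P_V\{B(z,\rho^{-k})\}^{1/k}=\infty,
\end{equation}
we have
\[
 \liminf_{r\to0}E\{g(V)\mid V\in B(z,r)\}\le g(z)\le
 \limsup_{r\to0}E\{g(V)\mid V\in B(z,r)\}.
\]
\end{theorem}

\begin{corollary}\label{cor:center}
Let $\rho$ be admissible, and suppose that \eqref{cond} holds $P_V$-almost
everywhere. This is the case for every law on $\mV$ if
$\sum_kN(\rho^{-k})^{-1/k}=\infty$, and in particular if
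$\eta(\mV)<1/\log_2\rho$. Then the following hold.
\begin{itemize}
\item[(a).] $E(U\mid V=z)=E(U)$ at $P_V$-almost every blind center $z$. Hence
\eqref{char} holds, and
\begin{equation}\label{one}
 P\{C(\tilde V)>0\}\ge P\{E(U\mid V)\ne E(U)\}.
\end{equation}
\item[(b).] A probability measure that agrees with $P_V$ on all balls centered in
the support of $P_V$ equals $P_V$.
\end{itemize}
\end{corollary}

Inequality \eqref{one} also bears on computation. The algorithm of \citet{yuan}
sorts a sample of size $n$ around each of its $n$ points, at cost
$O(n^2\log n)$. A single center needs a single sort. If $E(U\mid V)\ne E(U)$
almost surely, then \eqref{one} says that one random center already has a
positive population value with probability one. The idea of reducing a
multivariate test to the distances from one center appears, for Euclidean data,
in \citet{heller}.

\section{The Exact Entropy Threshold}\label{sec:threshold}

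\subsection{A Matching Counterexample}

\begin{theorem}\label{thm:example}
Let $1\le a_1\le a_2\le\cdots$ and $\sum_k1/a_k<\infty$. There are a compact
metric space with $N(2^{-k})\le a_1\cdots a_k$ for all $k\ge1$, a random object
$V$ in it, and a variable $U$ uniform on $\{-1,1\}$, such that
\begin{itemize}
\item[(a).] $U$ is a function of $V$;
\item[(b).] $U$ is independent of $d(V,z)$ for every $z$, so that
$\FCCov(U\mid V)=0$.
\end{itemize}
\end{theorem}

Together with Corollary \ref{cor:center}, this gives our main result.

\begin{theorem}\label{thm:main}
Let $1\le a_1\le a_2\le\cdots$, and consider all metric spaces with
$N(2^{-k})\le a_1\cdots a_k$ for every $k\ge1$. The following are equivalent.
\begin{itemize}
\item[(a).] $\sum_k1/a_k=\infty$.
\item[(b).] On every such space, \eqref{one} holds for all $(U,V)$.
\item[(c).] On every such space, \eqref{char} holds for all $(U,V)$.
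\item[(d).] On every such space, two Borel probability measures that agree on all
balls are equal.
\end{itemize}
\end{theorem}

For example, the bound
\[
 \log N(2^{-k})\le k\log k+c\,k\log\log k+O(k)
\]
guarantees \eqref{char} if and only if $c\le1$. The critical entropy index is
therefore $1$. Familiar assumptions such as a finite entropy integral, or even
$\log N(r)=O(\log^{1+\varepsilon}(1/r))$, do not suffice.

Our construction takes from \citet{davies} the idea of cancelling the mass of a
small cluster against that of its neighbors, and it uses the smallest of his
graphs. His space splits into about $b_k^2$ pieces at scale $2^{-k}$, where
$\sum_k1/b_k$ must converge, so its entropy index is at least $2$. Ours needs
only $O(b_k)$ pieces. The saving comes from letting the distance between two
clusters depend on the positions of the points inside them, so that the
cancellations at successive scales overlap.

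\subsection{Consequences for FCCov-Net}
If the law of the response $Y$ satisfies the hypothesis of Corollary
\ref{cor:center}, the FCCov term of the loss vanishes exactly at those $f$ for
which $E\{f(X)\mid Y\}$ is constant. Beyond the threshold it can vanish
identically.

\begin{remark}
Let $X$ be uniform on $[-1,1]^p$ with $p\ge2$. Given $X$, draw $Y$ from the
conditional law of $V$ given $U=\operatorname{sign}(x_1)$ in Theorem
\ref{thm:example}. The central $\sigma$-field is generated by
$\operatorname{sign}(x_1)$, which $Y$ reveals without error. Yet $X$ is
independent of each $d(Y,z)$, so $\FCCov(f(X)\mid Y)=0$ for every $f$. Every $f$
of unit variance, including $\sqrt3\,x_2$, then solves the constrained problem in
Theorem 4.1 of \citet{yuan}. The eigengap assumption in their later results
excludes this example.
\end{remark}

\section{Random Centers in Hilbert Space}\label{sec:hilbert}

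The Log-Cholesky, Hellinger and univariate quadratic Wasserstein metrics used by
\citet{yuan} are Hilbertian. For such metrics \eqref{char} needs no entropy
condition, but \eqref{one} does.

\begin{theorem}\label{thm:hilbert}
Let $\mV$ be a subset of a separable Hilbert space. Then \eqref{char} holds for
all $(U,V)$. If $\eta(\mV)<2$, then both conclusions of Corollary
\ref{cor:center} hold as well.
\end{theorem}

The first assertion follows from a standard positive definiteness argument
\citep[compare][]{lyons,dubey}. The next theorem shows that the constant $2$ in
the second cannot be increased.

\begin{theorem}\label{thm:hexample}
Each of the following occurs on a compact subset of $\ell_2$ with entropy index
$2$.
\begin{itemize}
\item[(a).] An atomless law $P_0$ and a purely atomic law $P_1$ agree on every
ball centered in the support of $P_0$.
\item[(b).] For any given $\varepsilon>0$, a function $U$ of $V$ is uniform on
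$\{-1,1\}$, and yet $P\{C(\tilde V)>0\}\le\varepsilon$.
\end{itemize}
After rescaling, these sets embed isometrically in the quadratic Wasserstein
space over $\mathbb R$.
\end{theorem}

By (b), no fixed number of random centers suffices for distributional responses,
even when the dependence is deterministic. Part (a) shows that the one-sided
correspondence theorem of \citet{wang}, proved for directionally limited metrics,
does not extend to all laws on a Hilbert space. Such an extension is stated as
Corollary 1(b) in the arXiv version of that paper. Covering theorems have long
been known to fail in infinite dimensions \citep{preiss}. Part (a) gives exact
equality at all radii, at the smallest possible entropy index.

\section{Conclusion}\label{sec:end}

The characterization property of FCCov can be guaranteed by the size of the
response space alone, and Theorem \ref{thm:main} says exactly which sizes are
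allowed. Larger spaces require geometric information. Two questions remain. In
Hilbert space we have found the sharp constant but not an exact series test.
Also, our results concern identification, and they give no lower bound on the
power of a test that uses few centers.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\setcounter{theorem}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}

\subsection{Proof of Lemma \ref{lem:blind}}
Let $\pi$ be the law of $d(V,z)$, and let
$\tau(\cdot)=\cov\{U,I[d(V,z)\in\cdot\,]\}$. Then $\tau\ll\pi$, $\tau$ has total
mass zero, and $C(z)=\int G^2d\pi$ with $G(r)=\tau[0,r)$. It suffices to show
that $G=0$ $\pi$-a.e.\ implies $G\equiv0$.

Fix $s$. If $\pi[s,\infty)=0$, then $G(s)=0$. Otherwise, let $s'$ be the least
point in the support of $\pi$ restricted to $[s,\infty)$, so that $G(s)=G(s')$.
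If $s'$ is an atom of $\pi$, then $G(s')=0$. If not, $G$ is continuous at $s'$
and its zeros accumulate there, so again $G(s')=0$. \qed

\subsection{Two Lemmas}
The first lemma is the Caro--Wei bound for independent sets
\citep[see][]{alon}, written for measures.

\begin{lemma}\label{lem:cw}
Let $\rho$ be admissible with constant $A$, and let $\mu$ be a finite measure.
For all $y$ and $r>0$,
\[
 \int_{B(y,r)}\frac{d\mu(x)}{\mu\{B(x,\rho r)\}}\le A .
\]
\end{lemma}

\begin{proof}
We may assume $\mu\{B(y,r)\}>0$. Draw $x_1,x_2,\ldots$ independently from $\mu$
conditioned on $B(y,r)$, and keep $x_i$ if no earlier point lies in
$B(x_i,\rho r)$. At most $A$ points are kept. If $q(x)$ is the conditional
probability of $B(x,\rho r)$, the expected number kept is
$\sum_iE\{1-q(x_1)\}^{i-1}=E\{1/q(x_1)\}$. This is at least the integral.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $m:[0,\infty)\to(0,1]$ be nonincreasing. For $t\ge1$, put
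\begin{equation}\label{gamma}
 \gamma(t)=\min\Big\{\frac{m(t)}{m(t-1)},\ t^{-1/4}\frac{m(t)}{m(t-1/8)}\Big\},
 \qquad \tilde\gamma(t)=\min\{\gamma(t),t^{-4/5}\}.
\end{equation}
If $\int_1^\infty\tilde\gamma(t)\,dt<\infty$, then $\sum_km(k)^{1/k}<\infty$.
\end{lemma}

\begin{proof}
Let $u=-\log m\ge0$ and $H=\{t\ge1:\gamma(t)\ge t^{-4/5}\}$. The set
$H\cap[1,k]$ has Lebesgue measure at most
$k^{4/5}\int\tilde\gamma=O(k^{4/5})$. For $\theta\in[0,1/8)$, let
$\Lambda_\theta=\frac18\mathbb Z-\theta$ and
\[
 \beta_i(\theta)=i^{-2}+\sum_{t\in\Lambda_\theta\cap[i,i+1)}\tilde\gamma(t).
\]
Fix $k\ge3$ and walk down $\Lambda_\theta$, starting at $k-\theta$ and stopping
below $1$. From $t$, take a step of length $1/8$ if
$u(t)-u(t-1/8)>\frac14\log t$, and a step of length $1$ otherwise.

Assign to a step of length $l$ from $t$ the target $2l\log t$. The targets add up
to at least $2\int_1^{k-1}\log s\,ds\ge2\log(k-2)!$. We compare the decrease of
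$u$ along each step with its target.
\begin{itemize}
\item A short step meets its target by definition.
\item A unit step from $t\in H$ misses its target by at most $2\log k$.
\item For a unit step from $t\in[i,i+1)\setminus H$, the second entry in the
definition of $\gamma(t)$ is at least $t^{-1/2}>\gamma(t)$. Hence
$\tilde\gamma(t)=m(t)/m(t-1)$, and the target is missed by at most
$\log\{(i+1)^2\beta_i(\theta)\}$. This bound is positive, and at most one unit
step starts in $[i,i+1)$.
\end{itemize}
Since $u(k)$ is at least the total decrease,
\[
 u(k)\ge-\sum_{i=1}^k\log\beta_i(\theta)
 -2\log k\cdot\#(\Lambda_\theta\cap H\cap[1,k])-O(\log k).
\]
Average over $\theta$. The mean of $\beta_i(\theta)$ is
$\beta_i=i^{-2}+8\int_i^{i+1}\tilde\gamma$, which is summable. By Jensen's
inequality, $u(k)\ge-\sum_{i\le k}\log\beta_i-O(k^{4/5}\log k)$. Thus
$m(k)^{1/k}=O\{(\beta_1\cdots\beta_k)^{1/k}\}$, and \eqref{carl} applies.
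\end{proof}

\subsection{Proof of Theorem \ref{thm:density}}
Replacing $g$ by $-g$, it suffices to prove the right-hand inequality. Suppose
that it fails on a set of positive measure on which \eqref{cond} holds. Subtract
a suitable rational constant from $g$, and let $d\nu=g\,dP_V$. By inner
regularity, there are $c,r_0>0$ and a closed set $F$ with $P_V(F)>0$ such that
every $z\in F$ satisfies \eqref{cond} and
\begin{equation}\label{neg}
 g(z)\ge c,\qquad \nu\{B(z,r)\}\le0\quad\text{for }0<r\le r_0 .
\end{equation}
Let $\mu$ be the restriction of $P_V$ to $F$. We may assume that $F$ is the
support of $\mu$. We will show that the series \eqref{cond} converges
$\mu$-a.e., which is a contradiction.

For $x\in F$, let $m(x,t)=\mu\{B(x,\rho^{-t})\}$, and for $t\ge1$ let
\[
 w(x,t)=\min\Big\{\frac1{m(x,t-1)},\ \frac{t^{-1/4}}{m(x,t-1/8)}\Big\}.
\]
Then $\gamma(x,t)=w(x,t)m(x,t)$ is the function \eqref{gamma} associated with
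$m(x,\cdot)$.

\medskip\noindent\textbf{Step 1: a bounded sum of ball indicators.}
This step is a fractional version of Vitali's exhaustion argument. Fix an
integer $j\ge1$ with $\rho^{-j}/\log\rho\le1/16$, and let $K=jA+2$. Take an
integer $k_0\ge1$ with $\rho^{-k_0}\le r_0$. Starting from $\Psi_{k_0}=0$, define
for $k\ge k_0$
\begin{align*}
 F_k&=\{x\in F:\ d(x,y)\ge\rho^{-k}\text{ whenever }\Psi_k(y)>K\},\\
 \psi_k(y)&=\int_{F_k}\int_k^{k+1}w(x,t)\,I[d(x,y)\le\rho^{-t}]\,dt\,d\mu(x),
 \qquad \Psi_{k+1}=\Psi_k+\psi_k .
\end{align*}
The sets $F_k$ are closed. Lemma \ref{lem:cw} gives $\psi_k\le A$, and $\psi_k$
vanishes wherever $\Psi_k>K$. Hence $\Psi=\sum_k\psi_k\le K+A$. Also, $\Psi$
vanishes at distance more than $\rho^{-k_0}$ from $F$. By \eqref{neg} and
Fubini's theorem, $\int\Psi\,d\nu\le0$. Therefore
\begin{equation}\label{small}
 c\int\Psi\,d\mu\le\int_F\Psi\,d\nu
 \le(K+A)\,|\nu|\{y:0<d(y,F)\le\rho^{-k_0}\},
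\end{equation}
and the right side tends to zero as $k_0\to\infty$. Fubini's theorem also gives
\begin{equation}\label{gain}
 \int\sum_{k:\,x\in F_k}\int_k^{k+1}\gamma(x,t)\,dt\,d\mu(x)
 =\int\Psi\,d\mu<\infty .
\end{equation}

\noindent\textbf{Step 2: most points are rarely left out.}
Define
\[
 R_k(z)=\sum_{k_0\le i<k-j}\int_F\int_i^{i+1}w(x,t)\,
 I[\rho^{-t}<d(x,z)\le\rho^{-t}+\rho^{-k}]\,dt\,d\mu(x).
\]
If $d(y,z)<\rho^{-k}$, then $\Psi_k(y)\le jA+\Psi(z)+R_k(z)$, where $jA$ bounds
the last $j$ terms of $\Psi_k(y)$. Consequently,
\begin{equation}\label{left}
 z\in F\setminus F_k\ \text{ and }\ \Psi(z)\le1
 \quad\Longrightarrow\quad R_k(z)>1 .
\end{equation}
Fix $i<k-j$ and let $\delta=\rho^{i+1-k}/\log\rho\le1/16$. For $t\in[i,i+1]$ we
have $\rho^{-t}+\rho^{-k}\le\rho^{-(t-\delta)}$. Split $[i,i+1]$ into sixteen
intervals $[s,s+1/16]$. On each of them, $w(x,t)\le i^{-1/4}/m(x,s-1/16)$, and
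\[
 \int_s^{s+1/16}\{m(x,t-\delta)-m(x,t)\}\,dt
 \le\int_{s-\delta}^sm(x,t)\,dt\le\delta\,m(x,s-1/16).
\]
It follows that
\[
 \int R_k\,d\mu\le\frac{16}{\log\rho}\sum_{1\le i<k}\rho^{i+1-k}i^{-1/4}
 =O(k^{-1/4}).
\]
Since $4/5+1/4>1$, Markov's inequality gives
$\sum_kk^{-4/5}I[R_k(z)>1]<\infty$ for $\mu$-a.e.\ $z$.

\medskip\noindent\textbf{Step 3: convergence for $\mu$.}
By \eqref{gain}, \eqref{left} and Step 2, $\mu$-almost every $z$ with
$\Psi(z)\le1$ satisfies
\[
 \int_{k_0}^\infty\min\{\gamma(z,t),t^{-4/5}\}\,dt
 \le\sum_{k:\,z\in F_k}\int_k^{k+1}\gamma(z,t)\,dt
 +\sum_{k:\,R_k(z)>1}k^{-4/5}<\infty .
\]
Lemma \ref{lem:walk} gives $\sum_km(z,k)^{1/k}<\infty$ at these points. This
conclusion does not involve $k_0$, and $\mu\{\Psi>1\}\to0$ as $k_0\to\infty$ by
\eqref{small}. So it holds $\mu$-a.e.

\medskip\noindent\textbf{Step 4: convergence for $P_V$.}
Let
\[
 E_k=\big\{z\in F:\ \mu\{B(z,2\rho^{-k})\}<2^{-k}P_V\{B(z,\rho^{-k})\}\big\}.
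\]
Take a maximal subset of $E_k$ with mutual distances greater than $2\rho^{-k}$.
It is countable, its balls of radius $\rho^{-k}$ are disjoint, and its balls of
radius $2\rho^{-k}$ cover $E_k$. Hence $\mu(E_k)\le2^{-k}$. Let
$q=\lceil\log_\rho2\rceil$. By the Borel--Cantelli lemma, for $\mu$-a.e.\ $z$ and
all large $k$,
\[
 P_V\{B(z,\rho^{-k})\}^{1/k}\le2\,m(z,k-q)^{1/k}
 \le2^{q+1}\big\{m(z,k-q)^{1/(k-q)}+2^{-k}\big\}.
\]
The last step uses $y^{1-q/k}\le2^q(y+2^{-k})$, which follows by treating
$y\ge2^{-k}$ and $y<2^{-k}$ separately. By Step 3 the series \eqref{cond}
converges $\mu$-a.e. \qed

\subsection{Proof of Corollary \ref{cor:center}}
Cover $\mV$ by $N(\rho^{-k})$ closed sets of diameter at most $\rho^{-k}$. Those
of mass less than $2^{-k}/N(\rho^{-k})$ have total mass at most $2^{-k}$. So for
almost every $z$ and all large $k$,
\[
 P_V\{B(z,\rho^{-k})\}^{1/k}\ge\tfrac12N(\rho^{-k})^{-1/k}.
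\]
This shows that the covering condition implies \eqref{cond}.

If $\eta(\mV)<1/\log_2\rho$, there is $c\in(0,1)$ such that
$\log N(\rho^{-k})\le c^2k\log k$ for infinitely many $k$. For such $k$ and
$ck\le i\le k$, we have $N(\rho^{-i})^{-1/i}\ge k^{-c}$. The sum of these terms
tends to infinity with $k$, so the covering condition holds.

For (a), apply Theorem \ref{thm:density} to $g(z)=E(U\mid V=z)-E(U)$. By Lemma
\ref{lem:blind}, all averages of $g$ over balls with a blind center are zero. So
$g=0$ at almost every blind center, which gives \eqref{one} and the forward
implication in \eqref{char}. The reverse implication is immediate.

For (b), let $Q$ be the other measure, and let $\bar P=(P_V+Q)/2$. Condition
\eqref{cond} holds for $\bar P$ at $P_V$-almost every point. Theorem
\ref{thm:density}, applied to $\bar P$ and $g=d(P_V-Q)/d\bar P$, gives $g=0$
$P_V$-a.e. Hence $Q\ge P_V$, and so $Q=P_V$. \qed

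\subsection{Proof of Theorem \ref{thm:example}}
Let $b_1=2$. Set $b_{k+1}=2b_k$ if $2b_k\le a_{k+1}/67$, and $b_{k+1}=b_k$
otherwise. Then $b_k\le\max(2,a_k/67)$. Moreover $\sum_k1/b_k<\infty$: the terms
produced by doubling form a geometric series, and the others satisfy
$b_k>a_k/134$. Put
\[
 h_k=2^{-k},\qquad M_k=\frac1{b_k-1},\qquad L_k=1+M_k=b_kM_k .
\]
We construct compact metric spaces $(K_k,d_k)$, functions $\ell_k$ on $K_k$, and
finite signed measures $\nu_k$ of total mass one, with three properties.
\begin{itemize}
\item[(P1)] $K_k$ has diameter at most $2h_k$, and $\ell_k$ is $1$-Lipschitz with
values in $[0,h_k]$.
\item[(P2)] The image of $\nu_k$ under $\ell_k$ is
$L_k\delta_{h_k}-M_k\delta_0$.
\item[(P3)] $\nu_k\{B(x,r)\}=I[r\ge h_k+\ell_k(x)]$ for all $x\in K_k$ and $r>0$.
\end{itemize}
Property (P3) says that, seen from $x$, all the mass of $K_k$ lies at the single
distance $h_k+\ell_k(x)$.

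\medskip\noindent\textbf{Step 1: two weighted graphs.}
Let $G_s$ consist of two adjacent vertices, each with $s$ leaves attached.
\begin{itemize}
\item In $G_2$, give the two inner vertices weight $-1/2$ and the leaves weight
$1/2$. Every closed neighborhood has weight $0$. The total weight is $1$, and the
total absolute weight is $3$. This is the graph of \citet{davies}.
\item In $G_4$, give the two inner vertices weight $3/2$ and the leaves weight
$-1/2$. Every closed neighborhood has weight $1$. The total weight is $-1$, and
the total absolute weight is $7$.
\end{itemize}

\noindent\textbf{Step 2: the recursion.}
We express $K_k$ through $K_{k+1}$ and $K_{k+2}$. Write $h=h_{k+1}$, $b=b_k$,
$M=M_{k+1}$ and $L=L_{k+1}$.

Metrize $G_2$ by putting adjacent vertices at distance $h/2$ and other distinct
vertices at distance $h$. A \emph{particle} is the space $G_2\times K_{k+2}$,
with the maximum metric and the product signed measure. It has mass one and
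diameter at most $h$.

The space $K_k$ is a disjoint union of weighted pieces, which are the vertices of
a graph.
\begin{itemize}
\item There are $b$ \emph{main} pieces $C_1,\ldots,C_b$. Each is a copy of
$K_{k+1}$ and has weight $1$.
\item There are $b$ \emph{side} pieces $S_1,\ldots,S_b$. Each is a particle and
has weight $M$.
\item The \emph{top} pieces are particles placed at the vertices of
$b_{k+1}/b\in\{1,2\}$ disjoint copies of $G_4$. Their weights are those of $G_4$
multiplied by $bM$, so they add up to $-b_{k+1}M=-L$.
\end{itemize}
Besides the edges in the copies of $G_4$, join each $C_i$ to $S_i$ and to every
top piece. For distinct pieces $u$ and $v$, let $\Delta(u,v)=h$ if they are
adjacent, and $\Delta(u,v)=2h$ otherwise. This is a metric on the pieces.

Let $e=\ell_{k+1}$ on main pieces and $e=0$ on particles. Each piece keeps its own
metric. For $x\in u$ and $y\in v$ with $u\ne v$, put
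\[
 d_k(x,y)=e(x)+\Delta(u,v)+e(y).
\]
Let $\ell_k=h+e$ on main and side pieces, and $\ell_k=0$ on top pieces. The
weights add up to $b+bM-L=(b-1)L$. Let $\nu_k$ be the weighted sum of the
measures of the pieces, divided by $(b-1)L$.

\medskip\noindent\textbf{Step 3: existence and (P1).}
Unfolding the recursion gives a finitely branching tree, in which a node of
level $k$ has children of levels $k+1$ and $k+2$. Let $K_k$ be the set of infinite
paths from a node of level $k$.

Suppose that $d_{k+1}$ and $d_{k+2}$ are pseudometrics satisfying (P1). Then so is
$d_k$. Indeed, the triangle inequality for points in three different pieces
follows from that for $\Delta$. If $x,x'$ lie in one piece and $y$ in another,
then
\[
 |d_k(x,y)-d_k(x',y)|=|e(x)-e(x')|\le d_k(x,x')\le2h\le d_k(x,y)+d_k(y,x').
\]
The diameter is at most $4h=2h_k$, and $0\le\ell_k\le2h=h_k$. For $x,y$ in
different pieces, $|\ell_k(x)-\ell_k(y)|\le h+e(x)+e(y)\le d_k(x,y)$.

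Now set $d_k=0$ and $\ell_k=0$ at all levels $k\ge J$, and use the recursion for
$k<J$. The results are bounded and nondecreasing in $J$. Their limits satisfy the
recursion and (P1). Two paths that separate at a node of level $i$ are at
distance between $h_{i+2}$ and $2h_i$. So $d_k$ is a metric that induces the
compact topology of the path space.

The recursion defines $\nu_k$ consistently on cylinder sets, because the
normalized weights of the children of each node add up to one. Since
$bM\le L$ and $L\ge1$, their absolute values add up to
\[
 \frac{b+3(bM+7L)}{(b-1)L}\le1+\frac{25}{b_k-1}.
\]
The variation of $\nu_k$ on the cylinder algebra is therefore at most
$\prod_i\{1+25/(b_i-1)\}<\infty$. By compactness, $\nu_k$ extends to a finite
signed Borel measure.

\medskip\noindent\textbf{Step 4: (P2).}
Let $\epsilon_k$ be the image of $\nu_k$ under $\ell_k$ minus the measure in
(P2). It has total mass zero and is supported in $[0,h_k]$. If $\epsilon_{k+1}$
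were zero, the main, side and top pieces would give the image
\[
 \frac{b(L\delta_{2h}-M\delta_h)+bM\delta_h-L\delta_0}{(b-1)L}
 =L_k\delta_{h_k}-M_k\delta_0 .
\]
So in general $\epsilon_k$ is a multiple of $\epsilon_{k+1}$ translated by
$h_{k+1}$. By iteration, $\epsilon_k$ is supported in $[h_k-h_J,h_k]$ for every
$J>k$. It is thus a point mass of total mass zero, and (P2) follows.

\medskip\noindent\textbf{Step 5: (P3).}
Fix $r>0$. Property (P3) is trivial at the levels with $2h_k\le r$, so we use
downward induction on $k$. Assume it at levels $k+1$ and $k+2$, for this $r$.

A ball of radius $r$ in a particle is a product of balls, and its mass is
$I[r\ge h]$. Indeed, the factor from $K_{k+2}$ vanishes if $r<h/2$, and the
factor from $G_2$ vanishes if $h/2\le r<h$. Hence, in computing the mass of
$B(x,r)$ in $K_k$, we may place the weight of the piece containing $x$ at distance
$e(x)+h$, whatever the type of that piece.

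Any other particle lies entirely at distance $e(x)+\Delta$. By (P2), any other
main piece contributes $-M$ at distance $e(x)+\Delta$ and $L$ at distance
$e(x)+\Delta+h$. Before normalization, the contributions are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Piece containing $x$ & at $e(x)+h$ & at $e(x)+2h$ & at $e(x)+3h$\\
\midrule
main & $1+M-L$ & $(b-1)(M-M)$ & $(b-1)L$\\
side & $M-M$ & $L-L+(b-1)(M-M)$ & $(b-1)L$\\
top & $bM-bM$ & $(-L-bM)+bL+bM$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The last row uses that a closed neighborhood among the top pieces has weight
$bM$, so that the remaining top pieces have weight $-L-bM$. Each row has exactly
one nonzero entry. It equals $(b-1)L$ and lies at distance $h_k+\ell_k(x)$. This
proves (P3).

\medskip\noindent\textbf{Step 6: the example.}
Let $\mV=\{-1,1\}\times K_1$ with the maximum metric, where $-1$ and $1$ are at
distance $h_1$. Let $\nu=(\delta_1-\delta_{-1})\otimes\nu_1\ne0$. Every ball of
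positive radius $r$ has $\nu$-measure zero: the second factor vanishes if
$r<h_1$, and the first if $r\ge h_1$. The case $r=0$ follows by taking limits.
Let $V$ have law $|\nu|/\|\nu\|$, and let $U=(d\nu/d|\nu|)(V)$. Then
$U\in\{-1,1\}$ and $E\{U\mid d(V,z)\}=0$ for every $z$. This gives (a) and (b).

A node of level $i$ has at most $b_i+6(b_i+20)\le67b_i$ children, and a cylinder
of level greater than $k$ has diameter at most $2^{-k}$. Hence
\[
 N(2^{-k})\le2\prod_{i\le k}(67b_i)\le D\,a_1\cdots a_k
\]
for a constant $D$. Finally, choose $J$ with $a_J\ge D$ and multiply the metric
by $2^{-J}$. Then $N(2^{-k})=1$ for $k\le J$, and
$N(2^{-k})\le Da_1\cdots a_{k-J}\le a_1\cdots a_k$ for $k>J$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Since $(a_1\cdots a_k)^{-1/k}\ge1/a_k$, Corollary \ref{cor:center} with $\rho=2$
shows that (a) implies (b). Clearly (b) implies (c). Given two laws that agree on
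all balls, let a fair sign $U$ choose between them, and draw $V$ from the chosen
law. Every center is blind, so \eqref{char} forces the laws to be equal. Thus (c)
implies (d). If (a) fails, the two conditional laws of $V$ given $U$ in Theorem
\ref{thm:example} violate (d). \qed

\subsection{Proof of Theorem \ref{thm:hilbert}}
Let $d\nu=\{E(U\mid V=\cdot)-E(U)\}\,dP_V$. If almost every center is blind, then
\[
 0=\iint e^{-\|x-y\|^2/2}\,d\nu(x)\,d\nu(y)
 =\sum_{k\ge0}\frac1{k!}\Big\|\int x^{\otimes k}e^{-\|x\|^2/2}\,d\nu(x)\Big\|^2 .
\]
So all moments of the measure $e^{-\|x\|^2/2}d\nu(x)$ vanish. By dominated
convergence, so does its characteristic functional. Hence $\nu=0$, which proves
\eqref{char}.

If $k\ge2$ points of $B(y,r)$ have mutual distances greater than $\rho r$, then
\[
 \binom k2\rho^2r^2\le\sum_{i<i'}\|x_i-x_{i'}\|^2
 \le k\sum_i\|x_i-y\|^2\le k^2r^2 .
\]
For $\rho>\sqrt2$ this gives the classical bound $k\le\rho^2/(\rho^2-2)$, so every
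such $\rho$ is admissible. If $\eta(\mV)<2$, apply Corollary \ref{cor:center}
with $\rho$ close to $\sqrt2$. \qed

\subsection{Proof of Theorem \ref{thm:hexample}}
Fix $\varepsilon\in(0,1)$. Let $a_k=\lceil Dk\log^2(k+1)\rceil$, with $D$ so large
that $\sum_k1/a_k\le\varepsilon/2$. Take orthonormal vectors $e_*$ and $e_{k,i}$,
for $k\ge1$ and $1\le i\le a_k$.

\medskip\noindent\textbf{Part (a).}
Let $I_k$ be uniform on $\{1,\ldots,a_k\}$ and let $\xi_k$ be Bernoulli with mean
$1/a_k$, all independent. Let $T$ be the last $k$ with $\xi_k=1$, and $T=0$ if
there is none. Then $T$ is almost surely finite. Let $P_0$ and $P_1$ be the laws
of
\[
 V_0=\sum_{k\ge1}2^{-k/2}e_{k,I_k},\qquad
 V_1=\begin{cases}\sum_{k<T}2^{-k/2}e_{k,I_k},&T\ge1,\\ e_*,&T=0.\end{cases}
\]
The first law is atomless and the second is purely atomic. The support $K$ of
$P_0$ consists of the points $z=\sum_k2^{-k/2}e_{k,i_k}$. For such a point,
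\begin{align*}
 \|V_0-z\|^2&=2-2\sum_{k\ge1}2^{-k}I[I_k=i_k],\\
 \|V_1-z\|^2&=2-2\sum_{k<T}2^{-k}I[I_k=i_k]-2\cdot2^{-T}I[T\ge1].
\end{align*}
Given $T$, the variables $\xi_k$ with $k<T$ are still independent Bernoulli with
means $1/a_k$. So both squared distances have the law of
$2-2\sum_k2^{-k}\xi_k$, which proves the equality on balls.

\medskip\noindent\textbf{Part (b).}
Write $P_1=q\delta_{e_*}+P_1'$, where $q=P(T=0)\ge1-\varepsilon/2$. Take an
integer $J\ge2/\varepsilon$, further orthonormal vectors $f_1,\ldots,f_{2J^2}$,
and signs $s_i$ with $\sum_is_i=0$. Let $\tau_i$ denote translation by
$f_i/\sqrt2$. For $1\le j\le J$, put
\[
 y_j^\pm=\pm\frac1{2\sqrt2\,J}\sum_is_if_i
 +\Big(\frac14+\frac{j-1/2}J\Big)^{1/2}e_*,
\]
and define
\[
 \nu=\sum_is_i\,\tau_i(P_0-P_1')-q\sum_{j=1}^J(\delta_{y_j^+}-\delta_{y_j^-}).
\]
Fix $z\in\tau_l(K)$ and take images under $\|\cdot-z\|^2$. By part (a), each
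$\tau_i(P_0-P_1)$ has image zero. The first sum therefore has the same image as
$q\sum_is_i\delta_{\tau_i(e_*)}$, namely $qs_l(\delta_2-\delta_3)$. Next,
\[
 \|y_j^\pm-z\|^2=2+\frac{j-1/2}J\mp\frac{s_l}{2J},
\]
so the image of $\sum_j(\delta_{y_j^+}-\delta_{y_j^-})$ telescopes to
$s_l(\delta_2-\delta_3)$. Thus $\nu$ vanishes on every ball centered at $z$.

Let $V$ have law $|\nu|/\|\nu\|$, and let $U=(d\nu/d|\nu|)(V)$. Since $\nu$ has
total mass zero, $U$ is uniform on $\{-1,1\}$. All points of
$\bigcup_l\tau_l(K)$ are blind. This set has $|\nu|$-mass $2J^2$, and its
complement has $|\nu|$-mass $2J^2(1-q)+2Jq$. Hence
$P\{C(\tilde V)>0\}\le1-q+1/J\le\varepsilon$.

\medskip\noindent\textbf{Entropy and embedding.}
In (a), both laws live on the compact set consisting of $K$, the partial sums of
its elements, and $e_*$. Points that share their first $k$ terms form a set of
diameter at most $2^{(1-k)/2}$, and at most $1+a_1\cdots a_k$ points remain.
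Therefore
\[
 \log N(2^{(1-k)/2})\le\log(3a_1\cdots a_k)=\{1+o(1)\}\,k\log k,
\]
so the entropy index is at most $2$. The set in (b) consists of finitely many
translates of this set and finitely many points, and obeys the same bound. By
Theorem \ref{thm:hilbert}, both indices equal $2$.

Order the basis so that $e_*$ and the $f_i$ come first, followed by the $e_{k,i}$
in order of $k$. Since $a_k$ grows polynomially, $\sum_ii|v_i|$ is bounded over
the points $v=(v_i)$ of either set. For small $c>0$, each function
$u\mapsto u+c\sum_iv_i\sqrt2\cos(\pi iu)$ is then increasing on $[0,1]$, and so is
a quantile function. The quadratic Wasserstein distance is the $L_2$ distance
between quantile functions, which here equals $c\|v-v'\|$. \qed

\begin{thebibliography}{99}
\bibitem[Alon and Spencer, 2016]{alon}
Alon, N. and Spencer, J.~H. (2016). \emph{The Probabilistic Method}, 4th ed. Wiley.

\bibitem[Christensen, 1970]{christensen}
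Christensen, J. P.~R. (1970). On some measures analogous to Haar measure.
\emph{Math. Scand.}, 26:103--106.

\bibitem[Davies, 1971]{davies}
Davies, R.~O. (1971). Measures not approximable or not specifiable by means of
balls. \emph{Mathematika}, 18:157--160.

\bibitem[Dubey et~al., 2024]{dubey}
Dubey, P., Chen, Y., and M\"uller, H.-G. (2024). Metric statistics: Exploration
and inference for random objects with distance profiles. \emph{Ann. Statist.},
52:757--792.

\bibitem[Federer, 1969]{federer}
Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.

\bibitem[Hardy et~al., 1952]{hlp}
Hardy, G.~H., Littlewood, J.~E., and P\'olya, G. (1952). \emph{Inequalities},
2nd ed. Cambridge University Press.

\bibitem[Heller and Heller, 2016]{heller}
Heller, R. and Heller, Y. (2016). Multivariate tests of association based on
univariate tests. \emph{Advances in Neural Information Processing Systems}, 29.

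\bibitem[Lee et~al., 2013]{lee}
Lee, K.-Y., Li, B., and Chiaromonte, F. (2013). A general theory for nonlinear
sufficient dimension reduction: Formulation and estimation.
\emph{Ann. Statist.}, 41:221--249.

\bibitem[Lyons, 2013]{lyons}
Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.},
41:3284--3305.

\bibitem[Pan et~al., 2018]{pan}
Pan, W., Tian, Y., Wang, X., and Zhang, H. (2018). Ball divergence:
Nonparametric two sample test. \emph{Ann. Statist.}, 46:1109--1137.

\bibitem[Preiss, 1979]{preiss}
Preiss, D. (1979). Invalid Vitali theorems. In \emph{Abstracta, 7th Winter School
on Abstract Analysis}, 58--60. Czechoslovak Academy of Sciences.

\bibitem[Preiss and Ti\v{s}er, 1991]{pt}
Preiss, D. and Ti\v{s}er, J. (1991). Measures in Banach spaces are determined by
their values on balls. \emph{Mathematika}, 38:391--397.

\bibitem[van Delft, 2026a]{vda}
van Delft, A. (2026a). Characterizing metric-space-valued processes: Separating
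classes and weak invariance principles for measure-theoretic inference.
arXiv:2606.13084.

\bibitem[van Delft, 2026b]{vdb}
van Delft, A. (2026b). Geometric and measure-theoretic characterizations of the
measure-determining property of balls in metric spaces. arXiv:2610.25698.

\bibitem[Wang et~al., 2024]{wang}
Wang, X., Zhu, J., Pan, W., Zhu, J., and Zhang, H. (2024). Nonparametric
statistical inference via metric distribution function in metric spaces.
\emph{J. Amer. Statist. Assoc.}, 119. arXiv:2107.07317.

\bibitem[Yuan et~al., 2025]{yuan}
Yuan, H., Wang, C.~D., and Yu, Z. (2025). Fr\'echet cumulative covariance net for
deep nonlinear sufficient dimension reduction with random objects.
arXiv:2502.15374.

\bibitem[Zhou et~al., 2020]{zhou}
Zhou, T., Zhu, L., Xu, C., and Li, R. (2020). Model-free forward screening via
cumulative divergence. \emph{J. Amer. Statist. Assoc.}, 115:1393--1405.
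\end{thebibliography}

\end{document}
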